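# Determining How Much Trusted Time a Cyber-Physical System with Saturating Actuators Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which response mechanisms keep the state of a linear Gaussian plant bounded in probability when an adversary intermittently takes over all of its inputs and outputs. The operator and the adversary share the same symmetric actuator limits. The question is nontrivial only for plants of spectral radius one, and for these, under the usual stabilizability and detectability assumptions, we give two conditions that are together necessary and sufficient. The trusted time steps must carry more than half of the control authority over every combination of undamped modes, and the steps trusted in any two attack patterns that the operator cannot tell apart must determine those modes. The adversary need not be stealthy, and detections may be missed or late. Three sharp limits follow for these plants. The critical fraction of trusted time is one half for schedules fixed in advance. It can be as low as one third, and never lower, for schedules that react to measurements. With $n$ states, every attack rate below $1/(2n)$ with bounded bursts is tolerable, even if the adversary picks the times and is never detected. We also find the order of the smallest safe radius. For stable plants with full state measurement, in the limit of fast sampling, we find the exact attack rate that a given convex safe set tolerates.

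## I. Introduction

A cyber-physical system (CPS) whose control software or network has been compromised may lose all of its sensors and actuators at once. Redundancy among components is then of no help, and what remains is redundancy in time. Response mechanisms such as software rejuvenation and overlay routing guarantee that some time steps are free of interference, and the inertia of the plant carries it through the others. Trusted steps are costly, so a designer needs to know how few of them will do.

Griffioen, Krogh, and Sinopoli [1] posed this question for arbitrary response mechanisms. They gave sufficient conditions for probabilistic safety under a fixed linear controller and a $\chi^2$ detector, assuming a stealthy adversary. They left two problems for future work. The first is resilience against attacks that are not stealthy, with missed and delayed detections. The second is whether online measurements can lengthen the tolerable time under attack.

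We answer both with conditions that are necessary as well as sufficient, over all controllers. We call a mechanism resilient if some controller keeps the state bounded in probability, uniformly over time and attacks. With saturating actuators and Gaussian noise, this always holds for strictly stable plants and never holds for exponentially unstable ones. Our main results concern the remaining plants, those of spectral radius one. They include integrator chains and undamped oscillators, and Jordan blocks of any size are allowed.

- Theorem 2 characterizes all resilient mechanisms by one condition on the actuators and one on the sensors. Theorem 3 does the same for stealthy attacks. Corollary 1 shows that the two conditions also govern slightly damped or slightly unstable plants.
- Theorem 4 considers an adversary who attacks a fraction $\alpha$ of the steps, with bursts of order $\sigma$, while a fraction $\beta\le\alpha$ of the steps are attacked without being detected. Up to its boundary, the tolerable region is $\alpha<\kappa_-$ and $\alpha+\beta<\delta$, for two explicit indices of the plant. Inside it, the smallest radius that holds with probability $p$ has order $(\sigma+\log\frac1{1-p})^\nu$, where $\nu$ is the size of the largest Jordan block on the unit circle.
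- Theorem 5 lets the operator choose the trusted steps. The critical fraction of trusted time is $1/2$ for offline schedules, even secret ones. For online schedules it is an explicit index $\kappa_+\in[1/3,1/2]$.

Theorem 6 complements these results with an exact rate for a prescribed convex safe set, when the plant is stable, sampled fast, and fully measured.

Section II reviews related work, and Section III sets up the model. Section IV describes what an adversary can and cannot conceal. Section V constructs the controller and proves the characterization, and Section VI converts it into critical rates. Section VII gives examples, and Section VIII closes the article.

## II. Previous Work

### A. Detection

Fawzi, Tabuada, and Diggavi [2] showed that a fixed set of corrupted sensors can be corrected exactly when the system stays observable after twice as many are removed. Our sensor condition applies the same pairwise comparison to time steps. Jovanov and Pajic [3] proved that intermittent authentication bounds the estimation error caused by stealthy sensor attacks, and the sufficiency half of Theorem 3 is close to their result. Measuring stealth by a statistical distance follows Bai, Pasqualetti, and Gupta [4].

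Jungers, Kundu, and Heemels [5] characterized observability and controllability under data losses constrained by an automaton, using Skolem's theorem. Park and Sahai [6] identified eigenvalues whose ratio is a root of unity as an obstruction to intermittent filtering. Our index $\delta$ measures the same obstruction. In [5] and [6] data are only lost, whereas here they may be forged and the actuators may be turned against the operator.

### B. Response

Restart-based designs [7], software rejuvenation [8], and overlay networks [9] come with sufficient timing conditions, as does the general analysis of [1]. That analysis recovers from attacks through a contraction under normal operation, which requires the open-loop plant to be strictly stable. We use its model but none of its results. Our attack budget has the form used for denial of service by De Persis and Tesi [10]. Sharing a resource in time with an adversary is also the subject of the FlipIt game [11], which has no plant.

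The closest exact result is that of Bouvier and Ornik [12]. They characterize stabilizability when a fixed subset of bounded actuators is lost permanently, in a noiseless system whose controller observes the hostile inputs. Trodden, Maestre, and Ishii [13] use eigenvectors and support functions to give sufficient conditions under which an input attack defeats every controller. Here all actuators are lost at some times, neither these times nor the hostile inputs need be known, and the state must be inferred from forged and noisy outputs.

### C. Authority and Time

Stabilization with bounded inputs and no adversary is treated in [14], and with noise in [15]. Our Lyapunov function combines two known devices, an implicitly defined controllability function [16] and a parametric Lyapunov equation [17]. Reducing a vector game to one inequality per direction is Blackwell's idea [18]. The actuator condition that results has the form of the concentration condition for $\ell_1$ signal recovery [19], and our bound $1/(2n)$ uses the argument given there. It appears here as a limit on all controllers.

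The question addressed in this article is thus the following: given only the patterns of trusted time that a mechanism guarantees, does any controller keep the plant safe?

## III. Problem Formulation

### A. System Model

The plant is

$$x_{k+1}=Ax_k+B\bar u_k+w_k,\qquad x_0=0,\tag{1}$$

with $x_k\in\mathbb R^n$. The applied input $\bar u_k$ lies in a compact convex set $\mathcal U=-\mathcal U$ with nonempty interior. Its support function $h(g)\triangleq\max_{u\in\mathcal U}g^\top u$ is a norm.

At a *trusted* step the operator receives $y_k=Cx_k+v_k$, and the operator's command $u_k\in\mathcal U$ is applied. At a *vulnerable* step the adversary chooses both $y_k$ and $\bar u_k\in\mathcal U$. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are mutually independent. As in [1], we assume throughout that $(A,B)$ and $(A,Q^{1/2})$ are stabilizable, $(A,C)$ is detectable, and $R\succ0$.

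### B. Response Mechanisms

A vulnerable step is *flagged* if the operator is told that it is vulnerable, for instance by a schedule or an intrusion detector. Otherwise it is *hidden*. A *pattern* labels each step $k\ge0$ as trusted, flagged, or hidden. We write $\chi_k=1$ at trusted steps and $\chi_k=-1$ at the others.

**Definition 1.** A *mechanism* $\mathcal M$ is a nonempty set of patterns that is closed under deleting the first step.

A controller computes $u_k$ from the measurements and flags up to time $k$, and it may randomize. An attack selects a pattern in $\mathcal M$ and the signals at its vulnerable steps. It may depend on the controller and on all of the noise, including future noise. The attacks in our impossibility proofs use no knowledge of the noise.

**Definition 2.** Let $r^*(p)$ be the infimum of the radii $r$ for which some controller ensures $\Pr(|x_k|\le r)\ge p$ for every $k$ and every attack. The mechanism is *resilient* if $r^*(p)<\infty$ for all $p<1$.

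**Definition 3.** The mechanism is *resilient against stealthy attacks* if for every $\epsilon>0$ there are a controller, a causal alarm rule, and a radius $r$ such that the following hold at every step $k$:

1. If the adversary alters no signal, the probability of an alarm at $k$ is at most $\epsilon$.
2. Under every attack, $\Pr(|x_k|>r\text{ and no alarm at }k)\le\epsilon$.

Under Definition 3, an adversary whose alarm probability never exceeds $p_d$ leaves the state in the ball with probability at least $1-p_d-\epsilon$.

### C. Critical Modes

If the spectral radius satisfies $\rho(A)<1$, every mechanism is resilient because the inputs are bounded. If $\rho(A)>1$, take $g^*A=\lambda g^*$ with $g\neq0$ and $|\lambda|>1$. Then $\lambda^{-k}g^*x_k$ is the sum of a uniformly bounded input term and a noise term that converges to a nonzero Gaussian variable. The state therefore diverges with a probability bounded below independently of the controller, and no mechanism is resilient in either sense.

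**Except in Section VI-D, we assume that $\rho(A)=1$.**

Split the state as $x=(\xi,x^s)$, so that $A=\operatorname{diag}(A_c,A_s)$, the eigenvalues of $A_c$ have modulus one, and $\rho(A_s)<1$. Let $B_c$, $C_c$, and $w^c_k$ be the corresponding parts, and let $\nu$ be the size of the largest Jordan block of $A_c$.

A Jordan block with eigenvalue $\lambda\ne0$ is similar to $\lambda$ times the exponential of a shift matrix. We can therefore choose real coordinates in which

$$A_c=Se^N,\qquad N\Pi_j=\Pi_{j+1}N,\qquad \operatorname{range}N=\ker\Pi_1.\tag{2}$$

Here $S$ is orthogonal, $N$ shifts each Jordan chain by one level, and $\Pi_j$ is the orthogonal projection onto level $j$, with $\Pi_{\nu+1}=0$. The matrix $S$ commutes with $N$ and with every $\Pi_j$.

The letter $c$ denotes positive constants that may change from line to line. They depend only on the plant unless we say otherwise. Stabilizability makes the critical modes controllable from the input and from the noise. For every $g$, with $g_i=(A_c^\top)^ig$, this gives

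$$\sum_{i<n}h(B_c^\top g_i)\ge|g|/c,\qquad \sum_{i<n}\operatorname{Var}(g_i^\top w^c_0)\ge|g|^2/c.\tag{3}$$

The space $E\triangleq\operatorname{range}\Pi_1=\ker N^\top$ is the real span of the left eigenvectors of $A_c$. The *authority* of step $i$ in the direction $q\in E$ is

$$h_i(q)\triangleq\max_{u\in\mathcal U}q^\top A_c^{-i-1}B_cu=h(B_c^\top S^{i+1}q).$$

Note that $h_{i+l}(q)=h_i(S^lq)$.

A set $I\subset\mathbb Z$ is *observing* if $C_cA_c^iz=0$ for all $i\in I$ implies $z=0$. This property is unchanged by translation, and any $n$ consecutive steps have it.

### D. Growth and Noise Bounds

Let $G\triangleq\sum_jj\Pi_j$, so that $T^{-G}NT^G=N/T$ for $T>0$. We measure critical states by

$$[\xi]\triangleq\max_j|\Pi_j\xi|^{1/j},$$

which satisfies $[T^G\xi]=T[\xi]$. Lemma 1 shows that this size grows at most linearly in time.

**Lemma 1.** If $d_{i+1}=A_cd_i+f_i$, then $[d_L]\le c\,([d_0]+L+\sum_{i<L}|f_i|)$.

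*Proof.* For $L\ge1$, let $T$ be the quantity in parentheses. For $i\le L$, the matrix $T^{-G}A_c^iT^G=S^ie^{iN/T}$ has norm at most $e$. Also $|T^{-G}d_0|\le\sqrt\nu$ and $\|T^{-G}\|\le1/T$. Hence $|T^{-G}d_L|\le e(\sqrt\nu+1)$. ∎

Set $\zeta_i\triangleq1$ for $i<0$, and for $i\ge0$ set

$$\zeta_i\triangleq1+|w_i|+|v_i|+\sum_{l<i}\|A_s^{i-1-l}\|\,|w_l|.$$

These variables depend only on the noise, and $|x_i^s|\le c\zeta_i$ under every attack. Lemma 2 bounds their sums.

**Lemma 2.** There is a constant $K$ such that $\Pr(\sum_{i\in I}\zeta_i>K|I|)\le e^{-|I|}$ for every finite interval $I$.

*Proof.* Let $\bar a=1+\sum_{i\ge0}\|A_s^i\|$. The sum has the form $|I|+\sum_{i\in I,\,i\ge0}|v_i|+\sum_la_l|w_l|$, where $0\le a_l\le\bar a$ and $\sum_la_l\le\bar a|I|$. Jensen's inequality gives $\mathbb Ee^{a_l|w_l|}\le(\mathbb Ee^{\bar a|w_0|})^{a_l/\bar a}$. By independence, the exponential of the sum has mean at most $e^{c|I|}$. Markov's inequality finishes the proof. ∎

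## IV. Stealthy Adversaries

We first determine what the measurements reveal about the critical state.

### A. Concealed Displacements

Lemma 3 shows that a large displacement along any free trajectory can pass for noise, provided that it builds up slowly.

**Lemma 3.** For all $r,\epsilon>0$ there is an $L$ with the following property. For every $z\ne0$ there are a time $k<L$, scalars $\phi_0,\dots,\phi_k$, and a deterministic shift of the noise sequence that changes its law by at most $\epsilon$ in total variation. For the same applied inputs, this shift adds $\phi_iC_cA_c^iz$ to $Cx_i+v_i$ for each $i\le k$, and it moves $x_k$ by more than $2r$.

*Proof.* Let $\omega_b=|A_c^{bn}z|^{-2}$ and $\Omega_b=\omega_1+\dots+\omega_b$. The reachable subspace of $(A,Q^{1/2})$ contains the critical subspace.

For $b=1,\dots,b^*$, shift $w$ on the steps $(b-1)n,\dots,bn-1$, within the range of $Q$ and with least energy, so as to add $(a_bA_c^{bn}z,0)$ to $x_{bn}$. Shift $v$ on the same steps to cancel the effect of this shift on the outputs there. With $k=b^*n$, the outputs change as required, with $\phi_i=\sum_{b\le i/n}a_b$.

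The total variation distance caused by a Gaussian shift is at most its Mahalanobis norm, which here is at most $c(\sum_ba_b^2/\omega_b)^{1/2}$. Take $a_b=\theta\omega_b/\sqrt{\Omega_{b^*}}$ with $\theta=\epsilon/c$. The distance is then at most $\epsilon$, and $x_k$ moves by $\theta\sqrt{\Omega_{b^*}/\omega_{b^*}}$.

It remains to show that for every $M>1$ there is a $b^*$, bounded independently of $z$, with $\Omega_{b^*}>M\omega_{b^*}$. If this fails for all $b\le b_0$, then $\Omega_{b-1}\le(1-1/M)\Omega_b$ for those $b$. Hence $\Omega_{b_0}\ge(1-1/M)^{1-b_0}\omega_1$. But $\omega_b/\omega_1\le\|A_c^{-(b-1)n}\|^2$ grows only polynomially in $b$, so $b_0$ is bounded in terms of $M$. ∎

### B. State Estimation

Call two patterns *confusable on* $[0,L)$ if they have the same flagged steps there. Lemma 4 gives an estimator that needs neither the hidden steps nor the applied inputs.

**Lemma 4.** Suppose that for any two patterns of $\mathcal M$ confusable on $[0,L_0)$, the steps of $[0,L_0)$ trusted in both contain an observing set lying within $D$ consecutive steps. Then an estimator that uses the last $L_0$ measurements and flags satisfies

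$$[\hat\xi_k-\xi_k]\le c_1\sum_{i=k-L_0+1}^k\zeta_i\tag{4}$$

for all $k$ and all attacks. The constant $c_1$ depends only on the plant and $D$.

*Proof.* For $k<L_0-1$, take $\hat\xi_k=0$ and apply Lemma 1. Otherwise consider the last $L_0$ steps, and let $Z$ be the sum in (4). Minimize

$$J=\sum_i|\xi'_{i+1}-A_c\xi'_i|+\sum_{i\text{ labeled trusted}}|y_i-C_c\xi'_i|$$

over sequences $\xi'$ on this window, and over labelings of the window that begin some pattern of $\mathcal M$ and match the flags. There are finitely many labelings, and $J$ is coercive for each one, so a minimizer exists and can be chosen measurably. Put $\hat\xi_k=\xi'_k$.

The true labeling and trajectory have $J\le cZ$, so the minimizer does too. Let $I$ be an observing set within $D$ consecutive steps that both labelings trust, and let $d=\xi'-\xi$. Then

$$\sum_i|d_{i+1}-A_cd_i|+\sum_{i\in I}|C_cd_i|\le cZ.$$

With $l=\min I$, it follows that $|C_cA_c^{i-l}d_l|\le cZ$ for $i\in I$, where $c$ now depends on $D$. There are only finitely many possible sets $I-l$, so $|d_l|\le cZ$. Since $[d_l]\le1+|d_l|$ and $L_0\le Z$, Lemma 1 gives (4). ∎

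## V. Safety

We now construct a controller that turns any surplus of trusted authority, however small, into a bound on the state. With Jordan blocks the free motion itself grows, so the Lyapunov function must keep its contribution below that surplus.

### A. Control Law

Lemma 5 provides the quadratic form on which the Lyapunov function is built.

**Lemma 5.** There is a matrix $P\succ0$ that commutes with $S$ and satisfies

$$PN+N^\top P=P\Pi_1P-P,\qquad PG+GP\succ0.\tag{5}$$

*Proof.* Let $Y(t)=e^{-tN}\Pi_1e^{-tN^\top}$ and $X=\int_0^\infty e^{-t}Y(t)\,dt$. The matrix $X$ commutes with $S$. It is positive definite because the ranges of the matrices $N^j\Pi_1$ span the critical space. Integrating the derivative of $e^{-t}Y(t)$ gives $NX+XN^\top=\Pi_1-X$.

Next, $T^GXT^G=T\int_0^\infty e^{-t/T}Y(t)\,dt$. Differentiating at $T=1$ gives $GX+XG=\int_0^\infty(1+t)e^{-t}Y(t)\,dt\succ0$. Take $P=X^{-1}$. ∎

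Given a margin $\eta>0$, let $r_0\triangleq2\eta\|P\|^{-1/2}$ and $\Sigma\triangleq\{z:z^\top Pz=r_0^2\}$. By (5), each $\xi\ne0$ has a unique $V(\xi)>0$ such that $V(\xi)^{-G}\xi\in\Sigma$. Define

$$\psi(\xi)\triangleq\Pi_1P\,V(\xi)^{-G}\xi\in E,$$

with $V(0)=0$ and $\psi(0)=0$. By the implicit function theorem, both functions are smooth away from the origin. They satisfy

$$V(S^iT^G\xi)=TV(\xi),\qquad \psi(S^iT^G\xi)=S^i\psi(\xi),\qquad \nabla V(z)=\frac{Pz}{z^\top PGz}\quad(z\in\Sigma).\tag{6}$$

Homogeneity shows that $V(\xi)/[\xi]$ lies between two positive constants.

For $z\in\Sigma$ and $q=\psi(z)$ we have $|q|\le2\eta$, so (5) gives

$$z^\top PNz=\tfrac12|q|^2-\tfrac12r_0^2\le\eta|q|-\tfrac12r_0^2.\tag{7}$$

The control law is

$$u_k\in\arg\min_{u\in\mathcal U}\ \psi(\hat\xi_k)^\top S^{-1}B_cu.\tag{8}$$

### B. Safety Set

Theorem 1 bounds the state under this law. The last term in its hypothesis is needed only for the online schedules of Section VI-C.

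**Theorem 1.** Apply (8). Suppose that along every trajectory the estimates satisfy (4), and that

$$\sum_{i<L}\chi_{j+i}h_i(q)\ge L\Big(\eta|q|-c_1\max_{i<L}|\psi(\hat\xi_{j+i})-S^iq|\Big)\tag{9}$$

for all $j\ge0$, $L\ge L_0$, and $q\in E$. Then for every $k$ and every integer $\ell\ge L_0$,

$$\Pr(|x_k|>c\,\ell^\nu)\le c\,e^{-\ell/c}.\tag{10}$$

The constant $c$ depends only on the plant, $\eta$, and $c_1$.

*Proof.* Let $\theta_0\in(0,1]$ be a constant to be fixed in Step 1. For $L\ge L_0$, call the window $(j,L)$ *regular* if

$$\sum_{i=j-L}^{j+L-1}\zeta_i\le2KL,\qquad\Big|\sum_{i<L}S^{-i-1}w^c_{j+i}\Big|\le\theta_0L.$$

This event depends only on the noise. In a regular window, Lemma 1 gives

$$V(\xi_{j+i})\le c\,(V(\xi_j)+L),\qquad 0\le i\le L.\tag{11}$$

*Step 1: Decrease over a regular window.* Suppose that $(j,L)$ is regular and $T\triangleq V(\xi_j)\ge L/\theta_0$. The constants in this step do not depend on $\theta_0$. Put

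$$\theta=L/T,\qquad z_i=S^{-i}T^{-G}\xi_{j+i},\qquad f_i=S^{-i-1}(B_c\bar u_{j+i}+w^c_{j+i}),$$

and let $z=z_0\in\Sigma$ and $q=\psi(z)$. Then $z_{i+1}=e^{N/T}z_i+T^{-G}f_i$ and $\sum_{i<L}|f_i|\le cL$. For $0\le l\le L$ we have $e^{lN/T}T^{-G}=\Pi_1/T+O(\theta/T)$. Therefore

$$|z_i-z|\le c\theta,\qquad z_L-z=\frac1T\Big(LNz+\Pi_1\sum_{i<L}f_i\Big)+O(\theta^2).\tag{12}$$

By (4), $[\hat\xi_{j+i}-\xi_{j+i}]\le cL$ for $i<L$, so $S^{-i}T^{-G}\hat\xi_{j+i}$ is also within $c\theta$ of $z$. For small $\theta_0$, all of these points lie in a ball around $z$ on which $\psi$ is Lipschitz and $V$ has bounded Hessian, uniformly over $z\in\Sigma$. Thus (6) gives

$$|\psi(\hat\xi_{j+i})-S^iq|\le c\theta.$$

At a trusted step, (8) then yields $q^\top S^{-i-1}B_c\bar u_{j+i}\le-h_i(q)+c\theta$. At a vulnerable step the same quantity is at most $h_i(q)$. By (9) and regularity,

$$q^\top\sum_{i<L}f_i\le-\eta L|q|+c\theta_0L.\tag{13}$$

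Taylor's formula, together with (6) and (12), gives

$$V(\xi_{j+L})-V(\xi_j)=T\big(V(z_L)-V(z)\big)=\frac{Lz^\top PNz+q^\top\sum_{i<L}f_i}{z^\top PGz}+O(\theta L).$$

By (7) and (13), the numerator is at most $-Lr_0^2/2+c\theta_0L$. The denominator lies between two positive constants. We can therefore fix $\theta_0$ and $c_2>0$ such that $V(\xi_{j+L})\le V(\xi_j)-c_2L$.

When $V(\xi_j)<L/\theta_0$ we use (11) instead. Every regular window thus satisfies

$$V(\xi_{j+L})\le\max\{V(\xi_j)-c_2L,\ c_3L\}\tag{14}$$

for a constant $c_3$.

*Step 2: Windows that shrink toward time $k$.* Let $a=\min\{1/2,\ c_2/(c_2+c_3)\}$. Starting from $j_0=0$, and for as long as $j_t\le k$, define

$$L_t'=\ell+\lfloor a(k-j_t)\rfloor,\qquad j_{t+1}=j_t+L_t'.$$

By Lemma 2 and the Gaussian tail bound, a window of length $L$ is irregular with probability at most $ce^{-L/c}$. The numbers $k-j_t$ are distinct. Hence all of the windows $(j_t,L'_t)$ are regular except with probability $ce^{-\ell/c}$.

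On this event we claim that

$$V(\xi_{j_t})\le(c_2+c_3)\ell+c_2(k-j_t).$$

This holds for $t=0$. The first alternative in (14) preserves it. So does the second, because $(c_2+c_3)L'_t\le(c_2+c_3)\ell+c_2(k-j_t)$.

In the last window $k-j_t<L'_t$, which forces $k-j_t\le2\ell$ and $L'_t\le2\ell$. Then (11) gives $V(\xi_k)\le c\ell$, and so $|\xi_k|\le c\ell^\nu$. Regularity also gives $|x_k^s|\le c\zeta_k\le c\ell$. ∎

### C. Necessary and Sufficient Conditions

Theorem 2, our main result, characterizes the resilient mechanisms.

**Theorem 2.** Let $\rho(A)=1$. A mechanism $\mathcal M$ is resilient if and only if the following two conditions hold for some $L$.

**(A)** For every pattern in $\mathcal M$ and every nonzero $q\in E$,

$$\sum_{i<L,\ i\text{ trusted}}h_i(q)\ >\sum_{i<L,\ i\text{ vulnerable}}h_i(q).$$

**(O)** For any two patterns in $\mathcal M$ that are confusable on $[0,L)$, the steps of $[0,L)$ trusted in both form an observing set.

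If they hold, one controller that uses only the last $L$ measurements and flags achieves the radius $c(1+\log\frac1{1-p})^\nu$ for every $p<1$, where $c$ also depends on $\mathcal M$. Otherwise $r^*(p)=\infty$ for every $p>1/2$.

*Proof.* *Sufficiency.* Condition (O) and Lemma 4 give (4). There are finitely many labelings of $[0,L)$, so (A) and compactness give an $\eta>0$ such that $\sum_{i<L}\chi_ih_i(q)\ge2\eta L|q|$.

Cut a longer window into blocks of length $L$ and a remainder. By Definition 1 and the identity $h_{i+l}(q)=h_i(S^lq)$, each block contributes at least $2\eta L|q|$. The remainder costs at most $cL|q|$. Thus (9) holds for all sufficiently long windows. Enlarging $L_0$ preserves (4), so Theorem 1 applies.

*Necessity.* Each condition passes from $L$ to its multiples. If no $L$ satisfies both, then one of them fails for every $L$.

Suppose that (A) fails for every $L$. Say that the adversary *pushes along* a unit vector $q\in E$ if at each vulnerable step $i$ it applies a maximizer of $q^\top S^{-i-1}B_cu$. Whatever the controller does,

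$$q^\top S^{-k}\xi_k\ge-\sum_{i<k}\chi_ih_i(q)+W_k,\qquad W_k\triangleq\sum_{i<k}q^\top S^{-i-1}w_i^c.\tag{15}$$

By (3), for $k\ge n$ the variable $W_k$ is a centered Gaussian with variance between $k/c$ and $ck$. For each $k$, choose a pattern and a unit vector $q$ that violate (A) at length $k$. Then $|x_k|\ge W_k$. For every $r$, it follows that $\Pr(|x_k|\le r)\le1/2+o(1)$ as $k\to\infty$.

Suppose instead that (O) fails for every $L$. Fix $r$ and $\epsilon$, and take $L$ from Lemma 3. Choose confusable patterns $s,s'$ and a vector $z\ne0$ such that $C_cA_c^iz=0$ at every step of $[0,L)$ trusted in both. Let $o_i=\phi_iC_cA_c^iz$ be the output offsets of Lemma 3.

Consider two attacks. Both leave the inputs unaltered and report $y_i=0$ at flagged steps. Otherwise they alter the outputs only as follows:

- The first uses $s$, and adds $o_i$ at the steps that are hidden in $s$ and trusted in $s'$.
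- The second uses $s'$, and subtracts $o_i$ at the steps that are hidden in $s'$.

Run the first attack with a given noise sequence and the second with the shifted sequence, using the same controller randomness. By induction on time, the controller sees the same data and issues the same commands in both runs. The two states at time $k$ then differ by more than $2r$, so at most one of them lies in the ball of radius $r$. The probabilities of $|x_k|\le r$ under the two attacks therefore sum to at most $1+\epsilon$. ∎

Condition (A) asks for a weighted majority of trusted time, in which each step is weighted by its authority. The flags play no role in it, so no improvement in detection can compensate for its failure.

**Remark 1.** Theorem 2 is unchanged, apart from the memory of the controller, if each flag reaches the operator within a fixed delay. Apply Lemma 4 to the latest window whose flags are known, and propagate the estimate by $A_c$. Lemma 1 shows that (4) holds with a larger $L_0$.

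Theorem 3 shows that much less is needed if the adversary must avoid alarms.

**Theorem 3.** Let $\rho(A)=1$. A mechanism is resilient against stealthy attacks if and only if, for some $L$, the trusted steps in $[0,L)$ of each of its patterns form an observing set.

*Proof.* Suppose that the condition holds. Ignore the flags, and run the controller of Theorem 2 for the mechanism in which every step is trusted. Raise an alarm when one of the last $L$ measurements exceeds $b$ in norm. With unaltered signals, (10) makes the alarm probability at most $\epsilon$ for large $b$.

If there is no alarm at $k\ge L-1$, then $|C_c\xi_i|\le b+c\zeta_i$ on an observing subset of the last $L$ steps. Hence $|x_k|\le c(b+\sum_{i=k-L+1}^k\zeta_i)$, where $c$ depends on $L$. For $k<L-1$ the same bound follows from $x_0=0$. The right side is bounded in probability, uniformly in $k$.

Suppose that the condition fails for every $L$, and that Definition 3 is met with some $\epsilon<1/4$ and radius $r$. Apply Lemma 3 to a vector $z\ne0$ with $C_cA_c^iz=0$ at the trusted steps in $[0,L)$ of some pattern. Let the adversary subtract $\phi_iC_cA_c^iz$ at the vulnerable steps.

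This attack with shifted noise produces the same data as unaltered operation with the original noise. In the latter run, with probability at least $1-2\epsilon$, there is no alarm at $k$ and $|x_k|\le r$. Under the attack there is therefore no alarm and $|x_k|>r$ with probability at least $1-3\epsilon>\epsilon$. This is a contradiction. ∎

Physical modes never lie exactly on the unit circle. Corollary 1 shows that (A) and (O) also govern nearby plants, whether stable or unstable.

**Corollary 1.** Let the true system matrix be $A'$, and let $\Delta=\|A'-A\|>0$.

1. If (A) and (O) hold for $A$, then under the controller of Theorem 2,
$$\Pr(|x_k|>c\ell^\nu)\le ce^{-\ell/c}+ck\exp(-\Delta^{-1/\nu}/c)$$
for all $k$ and $\ell\ge1$, where $c$ depends on the nominal plant and $\mathcal M$.
2. Otherwise, for every $r$ and $p>1/2$ and all sufficiently small $\Delta$, no controller ensures $\Pr(|x_k|\le r)\ge p$ for all times and attacks.

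*Proof.* The proofs of Lemma 4 and Theorem 1 remain valid if an arbitrary term of norm at most $\theta_0$ is added to (1). Such a term changes the bounds in terms of $\zeta_i$ by constant factors, and it adds $c\theta_0L$ to (13). Take this term to be $(A'-A)x_i$, clipped at norm $\theta_0$. The clipped and true systems agree up to time $k$ unless $|x_i|>\theta_0/\Delta$ for some $i<k$ in the clipped system. The first claim follows from (10) and a union bound.

For the second claim, the attacks in Theorem 2 succeed at a fixed time with a strict margin. In the first case, for the same inputs, replacing $A$ by $A'$ changes the final state by $O(\Delta)(1+\sum_i|w_i|)$. In the second case it changes the offsets by $O(\Delta)$, and a further $O(\Delta)$ shift of $v$ restores the equality of the outputs. ∎

## VI. Timing Analysis

We now express conditions (A) and (O) as percentages of time.

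### A. Indices of the Plant

The authority carried by the best fraction $\alpha$ of $L$ steps is

$$\Phi^L_q(\alpha)\triangleq\frac1L\max\Big\{\sum_{i<L}a_ih_i(q):\ a_i\in[0,1],\ \sum_{i<L}a_i\le\alpha L\Big\}.$$

Linear programming duality gives

$$\Phi^L_q(\alpha)=\min_{t\ge0}\Big\{\alpha t+\frac1L\sum_{i<L}(h_i(q)-t)_+\Big\}.\tag{16}$$

Time averages of a continuous function along the orbits of $S$ converge uniformly on the unit sphere. For polynomials this follows by summing geometric series, and the general case follows by approximation. Hence $\Phi^L_q(\alpha)$ converges to a continuous limit $\Phi_q(\alpha)$, uniformly over $|q|=1$ and $\alpha\in[0,1]$. Moreover, $\Phi_{Sq}=\Phi_q$.

For $q\ne0$, the function $\Phi_q$ is concave and nondecreasing. It rises from $0$ to the mean authority $\bar h(q)\triangleq\Phi_q(1)$, which is positive by (3). There is therefore a unique $\kappa(q)\in(0,1/2]$ such that $\Phi_q(\kappa(q))=\bar h(q)/2$, and it is continuous in $q$. Define

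$$\kappa_-\triangleq\min_{q\in E,\,|q|=1}\kappa(q),\qquad\kappa_+\triangleq\max_{q\in E,\,|q|=1}\kappa(q).$$

In words, $\kappa(q)$ is the smallest fraction of time that carries half of the authority in direction $q$.

Let $m$ be the least common multiple of the orders of those ratios of eigenvalues of $A_c$ that are roots of unity. Let $\delta$ be the smallest density of an $m$-periodic subset of $\mathbb Z$ whose complement is not observing. It is found by finitely many rank tests, and $\delta=1$ when $m=1$. Lemma 6 shows that aperiodic sets cannot do better.

**Lemma 6.** For every $\delta'<\delta$ there is a $D$ such that removing any $\delta'D$ or fewer steps from $[0,D)$ leaves an observing set.

*Proof.* Fix $z\ne0$. By the definition of $\delta$, there are at least $\delta m$ residue classes modulo $m$ on which $C_cA_c^iz$ is not identically zero. We claim that in such a class the zeros contain no arithmetic progression of $n$ terms.

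Suppose that they contain one with first term $i$ and difference $md$. By the Cayley–Hamilton theorem, $C_cf(A_c^{md})A_c^iz=0$ for every polynomial $f$. By the choice of $m$, the map $\lambda\mapsto\lambda^d$ is injective on the spectrum of $A_c^m$, and its derivative is nonzero there. Hence $A_c^m$ and its inverse are polynomials in $A_c^{md}$. The sequence then vanishes on the whole class, which is a contradiction.

Szemerédi's theorem [20] states that the largest subset of $\{1,\dots,D\}$ with no arithmetic progression of $n$ terms has $o(D)$ elements. Thus $C_cA_c^iz\ne0$ for at least $\delta D-o(D)$ steps of $[0,D)$, uniformly in $z$. ∎

### B. Times Chosen by the Adversary

Let $0\le\beta\le\alpha<1$ and $\sigma\ge1$. The mechanism $\mathcal M(\alpha,\beta,\sigma)$ consists of all patterns in which every interval of $L$ steps contains at most $\alpha L+\sigma$ vulnerable steps and at most $\beta L+\sigma$ hidden steps. The budget applies to every interval because a budget on the total count could be saved up for an arbitrarily long burst. Theorem 4 gives the tolerable rates and the safe radius.

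**Theorem 4.** Let $\rho(A)=1$.

1. If $\alpha<\kappa_-$ and $\alpha+\beta<\delta$, then $\mathcal M(\alpha,\beta,\sigma)$ is resilient for every $\sigma$. There is a constant $c$, depending only on the plant, $\alpha$, and $\beta$, such that
$$\frac1c\Big(\sigma+\log\frac1{1-p}\Big)^\nu\le r^*(p)\le c\Big(\sigma+\log\frac1{1-p}\Big)^\nu\tag{17}$$
whenever $p>1/2$ and $\sigma+\log\frac1{1-p}\ge c$.
2. If $\alpha>\kappa_-$ or $\alpha+\beta>\delta$, then $\mathcal M(\alpha,\beta,\sigma)$ is not resilient for any sufficiently large $\sigma$.

*Proof.* *Upper bound.* Choose $\alpha'\in(\alpha,\kappa_-)$. A window of length $L\ge\sigma/(\alpha'-\alpha)$ has at most $\alpha'L$ vulnerable steps. By uniform convergence there is an $\eta>0$, independent of $\sigma$, such that for $L\ge c\sigma$,

$$\sum_{i<L}\chi_{j+i}h_i(q)\ge L\big(\Phi^L_q(1)-2\Phi^L_q(\alpha')\big)\ge\eta L|q|.$$

Next choose $\delta'\in(\alpha+\beta,\delta)$, and take $D$ from Lemma 6. For two confusable patterns, a step that is not trusted in both is vulnerable in the first or hidden in the second. There are at most $(\alpha+\beta)L+2\sigma$ such steps in $[0,L)$. If $L$ is a multiple of $D$ exceeding $2\sigma/(\delta'-\alpha-\beta)$, then some block of $D$ steps contains at most $\delta'D$ of them.

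Lemma 4 therefore applies with $c_1$ independent of $\sigma$. Theorem 1 with $L_0\le c\sigma$ gives resilience and the upper bound.

*Lower bound.* For a unit vector $g\in\operatorname{range}\Pi_\nu$, the norm $|(A_c^\top)^ig|$ has order $(1+i)^{\nu-1}$. By (3), for $k\ge n$ the largest possible contribution of the inputs to $g^\top\xi_k$ has order $k^\nu$. The contribution of the noise has variance of order $k^{2\nu-1}$.

If $\sigma\ge n$, an attack on the first $k=\lfloor\sigma\rfloor$ steps therefore makes $|x_k|\ge k^\nu/c$ with probability at least $1/2$. For any $k\ge n$, a noise deviation of $c\sqrt k$ standard deviations overcomes every input, so $\Pr(|x_k|>k^\nu)\ge e^{-ck}$. These two facts give the lower bound in (17).

*Failure.* Suppose that $\alpha>\kappa(q)$ for some $q$. For a large $D$, flag the $\lfloor\alpha D\rfloor$ steps with the largest $h_i(q)$ in each block of $D$ steps. By uniform convergence they carry more than half of the authority of each block. This pattern is admissible for $\sigma\ge2D$. It violates (A) at every multiple of $D$, so (A) fails for every $L$.

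Suppose that $\alpha+\beta>\delta$, which implies $2\alpha>\delta$. There is then a rational $b\ge0$ with $\delta-\alpha\le b\le\min\{\beta,\delta/2\}$. Split a periodic set that attains $\delta$ into periodic sets $Z_0,Z_1,Z_2$ of densities $\delta-2b,\ b,\ b$. Consider two patterns that flag $Z_0$, one hiding $Z_1$ and the other hiding $Z_2$. Both are admissible for large $\sigma$, and together they violate (O) for every $L$. ∎

The critical attack rate is thus $\min\{\kappa_-,\delta\}$ when every attack is flagged, and $\min\{\kappa_-,\delta/2\}$ when all may be hidden. If no two distinct critical eigenvalues have a root of unity as their ratio, both equal $\kappa_-$. For such plants a perfect detector does not increase the tolerable rate.

### C. Times Chosen by the Operator

Now let the operator declare each step trusted or flagged, and regard this *schedule* as part of the controller. It has *trust rate* $\tau$ if at most $\tau k+o(k)$ of the first $k$ steps are trusted, uniformly over trajectories. An *offline* schedule is drawn before operation begins, independently of the noise, and may be secret. An *online* schedule may depend on past measurements. Theorem 5 gives the exact value of those measurements.

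**Theorem 5.** Let $\rho(A)=1$. The infimum of the trust rates at which resilience can be achieved is $1/2$ for offline schedules and $\kappa_+$ for online schedules.

*Proof.* *Offline, $\tau>1/2$.* Trust the first $\lfloor\tau D\rfloor$ steps of every period of length $D$, and let $\mathcal M$ consist of the shifts of this pattern. A window of length $D$ consists of at most three runs of equal $\chi_i$. Uniformly over unit vectors $q$, this gives $\sum_{i<D}\chi_ih_i(q)=(2\tau-1)D\bar h(q)+o(D)$. Every window of length $2D$ contains $\lfloor\tau D\rfloor$ consecutive trusted steps. Conditions (A) and (O) therefore hold with $L=2D$ for large $D$.

*Offline, $\tau<1/2$.* Fix a unit vector $q\in E$. Choose $D$ so that $\frac1D\sum_{l<D}h_i(S^lq)$ is within $\frac12(1-2\tau)\bar h(q)$ of $\bar h(q)$ for all $i$. For every realization of the schedule,

$$\frac1D\sum_{l<D}\Big(-\sum_{i<k}\chi_ih_i(S^lq)\Big)\ge\tfrac12(1-2\tau)\bar h(q)\,k-o(k).$$

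For each $k$, some fixed $l$ attains this lower bound with probability at least $1/D$. Pushing along $S^lq$ requires no knowledge of the schedule. By (15) it makes $|x_k|$ at least a fixed multiple of $k$ with probability at least $1/D-o(1)$. Since $D$ does not depend on the schedule or the controller, resilience is impossible.

*Online, $\tau<\kappa_+$.* Push along a unit vector $q$ with $\kappa(q)>\tau$. Along every trajectory,

$$\sum_{i<k}\chi_ih_i(q)\le k\big(2\Phi_q(\tau)-\bar h(q)\big)+o(k).$$

The coefficient of $k$ is negative, so (15) shows that $|x_k|\to\infty$ almost surely.

*Online, $\tau>\kappa_+$.* Choose $\tau'\in(\kappa_+,\tau)$. Then choose $\eta>0$ and $D$ such that $\lceil\tau'D\rceil+n\le\tau D$ and

$$2\Phi^D_q(\tau')-\Phi^D_q(1)\ge2\eta|q|\qquad\text{for all }q\in E.$$

Work in blocks of $D$ steps, and trust the last $n$ steps of each block. Estimate the state from those steps by Lemma 4, and propagate the estimate by $A_c$ through the next block. Use the estimate zero in the first block. Lemma 1 gives (4) for $L_0\ge D+n$.

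In the block that starts at time $j$, also trust the $\lceil\tau'D\rceil$ steps $j+i$ with the largest values of $h_i(\psi(\hat\xi_j))$. The functions $h_i$ are uniformly Lipschitz, so for every $q\in E$,

$$\sum_{i<D}\chi_{j+i}h_i(q)\ge D\big(2\eta|q|-c\,|\psi(\hat\xi_j)-q|\big).$$

Sum this inequality over the complete blocks of a long window, using $S^lq$ for the block at offset $l$. The two incomplete blocks cost at most $cD|q|$. This proves (9) for large $L_0$, and Theorem 1 applies. ∎

Corollary 2 gives bounds on the three indices that hold for every plant of spectral radius one. Section VII shows that each bound is attained.

**Corollary 2.** If $A_c$ has $n_c$ distinct eigenvalues, then

$$\frac13\le\kappa_+\le\frac12,\qquad\kappa_-\ge\frac1{2n_c},\qquad\delta\ge\frac1{n_c}.$$

In particular, $\mathcal M(\alpha,\alpha,\sigma)$ is resilient for every $\alpha<1/(2n)$ and every $\sigma$.

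*Proof.* The bound $\kappa_+\le1/2$ follows from concavity. If $\pm1$ is an eigenvalue, then $h_i(q)$ is constant in $i$ for a corresponding eigenvector, and $\kappa_+=1/2$.

Otherwise $S$ rotates some plane in $E$ by an angle $\omega$. For its unit vectors $q_\theta$ we have $h_i(q_\theta)=H(\theta+i\omega)$, where $H$ is the restriction of a seminorm to the circle. Every planar seminorm has a representation

$$H(\theta)=\int|\cos(\theta-\phi)|\,d\mu(\phi)$$

with a finite positive measure $\mu$, because symmetric planar convex sets are zonoids [21]. Let $\mu_0$ be the mass of $\mu$, and use $t=\mu_0\sqrt3/2$ in (16). By convexity of the positive part, the average of $\Phi_{q_\theta}(1/3)$ over $\theta$ is at most

$$\frac{\mu_0}\pi\int_{-\pi/6}^{\pi/6}\cos\theta\,d\theta=\frac{\mu_0}\pi.$$

The average of $\bar h(q_\theta)$ is $2\mu_0/\pi$. Hence $\kappa(q_\theta)\ge1/3$ for some $\theta$.

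For the other bounds, consider a real vector sequence $g_i=\sum_\lambda a_\lambda\lambda^i$, where the sum runs over the distinct critical eigenvalues. It satisfies

$$g_i=\lim_{L\to\infty}\frac1L\sum_{l<L}\Big(\sum_\lambda\lambda^{i-l}\Big)g_l.$$

The kernel is real and bounded by $n_c$. In any norm, the supremum of the sequence is therefore at most $n_c$ times its mean. For $g_i=B_c^\top S^{i+1}q$ this gives $\Phi_q(\alpha)\le\alpha n_c\bar h(q)$, so $\kappa_-\ge1/(2n_c)$.

Finally, the vectors $z$ whose outputs vanish outside a periodic set attaining $\delta$ form a nonzero subspace that is invariant under $A_c^m$. This subspace contains a nonzero real or imaginary part of an eigenvector of $A_c^m$, which lies in $\ker N$. For that $z$, the nonzero sequence $g_i=C_cS^iz$ has mean norm at most $\delta$ times its supremum. Hence $n_c\delta\ge1$. ∎

### D. Stable Plants with a Prescribed Safe Set

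For a strictly stable plant, the relevant question is whether the state stays in a given set. Theorem 6 answers it in the limit of fast sampling when the full state is measured.

Let $A=I+\epsilon F$ with $F$ Hurwitz, let $C=I$, and keep $B$, $Q$, $R$, and $\mathcal U$ fixed. Then $X_k=\epsilon x_k$ is an Euler discretization of $\dot X=FX+Bu$ whose noise vanishes with $\epsilon$. Let the safe set $\mathcal S$ be closed and convex, with the origin in its interior. Define

$$\mathcal R\triangleq\Big\{\int_0^\infty e^{Ft}Bu(t)\,dt:\ u(t)\in\mathcal U\Big\},\qquad\gamma\triangleq\max\{a\in[0,1]:\ a\mathcal R\subseteq\mathcal S\}.$$

**Theorem 6.** In this setting, fix the mechanism $\mathcal M(\alpha,\beta,\sigma)$. Let $p_\epsilon$ be the supremum over controllers of the infimum over times and attacks of $\Pr(X_k\in\mathcal S)$. As $\epsilon\to0$, we have $p_\epsilon\to1$ if $\alpha<(1+\gamma)/2$, and $p_\epsilon\to0$ if $\alpha>(1+\gamma)/2$.

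*Proof.* Constants here do not depend on $\epsilon$. Suppose that $a=(2\alpha-1)_+<\gamma$, so that the compact convex set $a\mathcal R$ lies in the interior of $\mathcal S$. Choose coordinates in which $F+F^\top\preceq-2\mu I$ with $\mu>0$.

Let $\pi(X)$ be the projection of $X$ onto $a\mathcal R$, let $g(X)=X-\pi(X)$, and let $W=|g|^2/2$. The gradient of $W$ is $g$, which is 1-Lipschitz. The set $a\mathcal R$ is invariant under $\dot X=FX+aBu$ for all inputs in $\mathcal U$, so $g^\top F\pi+a\,h(B^\top g)\le0$. Therefore

$$g^\top FX+(2\alpha-1)h(B^\top g)\le-\mu|g|^2.\tag{18}$$

Let $u_k$ minimize $g(\epsilon y_k)^\top Bu$ over $\mathcal U$. Consider $L=\lceil\epsilon^{-1/2}\rceil$ steps starting at $j$, and put

$$g=g(X_j),\qquad Y=\Big|\sum_{i<L}w_{j+i}\Big|,\qquad M=L|g|+\sum_{i<L}(1+|w_{j+i}|+|v_{j+i}|).$$

Throughout these steps, $X_{j+i}$ is within $c\epsilon M$ of $X_j$. So is $\epsilon y_{j+i}$ at trusted steps. At most $\alpha L+\sigma$ steps are vulnerable, so (18) gives

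$$W(X_{j+L})\le W(X_j)-\mu\epsilon L|g|^2+c\epsilon|g|(\sigma+Y)+c\epsilon^2M^2.$$

Young's inequality and $\mathbb EY^2\le cL$ yield, for small $\epsilon$,

$$\mathbb EW(X_{j+L})\le(1-\mu\epsilon L)\,\mathbb EW(X_j)+c\epsilon.$$

Hence $\mathbb EW(X_k)\le c\sqrt\epsilon$ at multiples of $L$. The bound on the motion within a block extends this to all $k$. Markov's inequality gives $p_\epsilon\to1$.

Suppose that $2\alpha-1>\gamma$. By separation there are $g$ and $t_0$ such that

$$(2\alpha-1)\int_0^{t_0}h(B^\top e^{F^\top t}g)\,dt>\sup_{X\in\mathcal S}g^\top X.\tag{19}$$

Flag the steps $i$ with $\lfloor\alpha(i+1)\rfloor>\lfloor\alpha i\rfloor$. Let $k=\lfloor t_0/\epsilon\rfloor$, and at each flagged step $i<k$ apply a maximizer of $g^\top A^{k-1-i}Bu$. Under any controller, the input part of $g^\top X_k$ is at least

$$-\epsilon\sum_{i<k}\chi_i\,h\big(B^\top(A^\top)^{k-1-i}g\big).$$

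This sum converges to the left side of (19). The noise part has variance $O(\epsilon)$, so $p_\epsilon\to0$. ∎

## VII. Example

We evaluate the conditions in closed form for four plants, each with $Q\succ0$ and one measured coordinate. Table I lists the critical fraction of time for which each plant may be vulnerable.

**Table I.** Critical fraction of vulnerable time.

| Plant | Adversary's times, hidden | Adversary's times, flagged | Offline schedule | Online schedule |
|---|---|---|---|---|
| Double integrator | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| Irrational rotation, one input | $1/3$ | $1/3$ | $1/2$ | $2/3$ |
| Quarter turn, $B=I$, $\mathcal U$ a disc | $1/4$ | $1/2$ | $1/2$ | $1/2$ |
| Cyclic shift on $\mathbb R^n$, $B=C^\top=e_1$ | $1/(2n)$ | $1/(2n)$ | $1/2$ | $1/2$ |

For a double integrator with position measurements, $h_i(q)$ is constant in $i$, and any two steps are observing. Condition (A) asks for a strict majority of trusted steps. Guaranteeing three trusted steps in every five is therefore enough, even if the other two are hidden. By (17), for fixed $\alpha<1/2$ and $p>1/2$, a large safe radius $r$ tolerates bursts of order $\sqrt r$ and no more.

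The two mechanisms compared in [1], there on a stable plant, trust two consecutive steps out of every four and out of every ten. On the double integrator both are resilient against stealthy attacks by Theorem 3. Neither is resilient against general attacks on any plant of spectral radius one, because summing $\sum_{i<L}\chi_ih_i(q)$ over the shifts of the pattern gives a nonpositive number.

For a rotation by $\omega$ with $\omega/\pi$ irrational, $h_i(q)$ is proportional to $|\cos(i\omega+\phi)|$. Equidistribution gives $\Phi_q(\alpha)/\bar h(q)=\sin(\pi\alpha/2)$, so $\kappa_-=\kappa_+=1/3$, while $\delta=1$. An adversary who acts in resonance needs only a third of the time. An operator who schedules trust in resonance can give up two thirds of it.

For the quarter turn, the authority is constant but a mode can be invisible at every second step. Thus $\kappa_\pm=\delta=1/2$, and detection doubles the tolerable rate.

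For the cyclic shift, a coordinate vector is actuated and observed only once every $n$ steps. This gives $\kappa_-=1/(2n)$ and $\delta=1/n$, which attain the bounds of Corollary 2.

## VIII. Conclusion

For linear Gaussian plants of spectral radius one with symmetric actuator limits, we have characterized the response mechanisms that withstand an intermittent takeover of all inputs and outputs. Trusted time must hold a majority of the authority over every combination of critical modes, and it must resolve every ambiguity that hidden attacks can create. These conditions give exact critical rates with missed detections, the order of the smallest safe radius, and the exact benefit of scheduling trust online.

Several questions remain open. Our estimator searches over the labelings of a window, which can take time exponential in its length. The constants in (17) have not been optimized. For a prescribed safe set we obtained the exact rate only for stable, fully measured plants in the limit of fast sampling, and we do not know it for a fixed sampling period or for partial measurements.
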